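# On the value of symmetry, unimodality and log-concavity in the distribution-free newsboy problem with many moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a risk-neutral newsboy whose demand is a linear function of $m$ random demands with known support and known mixed moments up to order $n$. The moments come from a normal density, or from a smooth, non-degenerately unimodal density that vanishes smoothly on the boundary of a convex body. For order quantities other than the demand at the mode, we determine how fast the worst-case and best-case profits approach the true profit as $n\to\infty$. Let $\varepsilon\asymp n^{-1/2}$ in the normal case and $\varepsilon\asymp n^{-1}$ in the bounded case. Without shape information both gaps have order $\varepsilon^2$. Unimodality (convex level sets) reduces the order to $\varepsilon^3$, $\varepsilon^{7/2}$, $\varepsilon^4\log(1/\varepsilon)$ and $\varepsilon^4$ for $m=1$, $2$, $3$ and $m\ge4$, respectively. Log-concavity gives $\varepsilon^4$ for every $m$ when the true log-density has negative definite Hessian. The leading constants are explicit except for unimodality with $m=2$. Symmetry changes none of these orders and explicit constants. Consequences for order quantities and minimax regret are derived.

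*Keywords:* Inventory; Newsboy problem; Moment bounds; Shape constraints; Value of information

## 1. Introduction

In the newsboy problem a seller buys $q$ units at unit cost $c$ before demand is revealed, sells what is demanded at price $p$, and salvages the rest at unit value $s$, where $p>c>s$. If the demand distribution is known, expected profit is maximized at its quantile of order $r=(p-c)/(p-s)$.

Scarf [21] replaced the distribution by its mean and variance and maximized the worst-case profit; see also [8]. Kamburowski found both worst-case and best-case orders when the support is known as well [10]. He then examined how they change when demand is non-skewed, symmetric, or symmetric and unimodal [11]. Behind these formulas lies a general question: how much does a shape assumption add to what the moments already say?

Convex shape classes, such as symmetric distributions or unimodal ones with a given mode, can be treated by duality [19,18,23]; see [15] for recent results. With two moments, several multivariate classes reduce to univariate ones [25]. Log-concave densities, and densities with convex level sets, form non-convex classes. Extremal distributions are known for some univariate problems of this kind [6,4]. Without shape constraints, convergence as moments are added is a question of one-sided polynomial approximation [12,16,17,13], and in general moments may fail to identify a good order [5]. We know of no earlier sharp many-moment asymptotics under unimodality or log-concavity.

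The main purpose of this paper is to derive them. The newsboy serves a linear combination of $m$ demands, for example their total. The true joint density is normal, or is smooth and compactly supported as specified in Section 2, and the order differs from the demand at the mode. With $\varepsilon$ as in the abstract, the results are as follows.

| Shape information | Order of both profit gaps | Limiting position of the true profit (worst case 0, best case 1) |
|---|---|---|
| none | $\varepsilon^2$ | $1/3$ |
| unimodal, $m=1$ | $\varepsilon^3$ | $1/2$ |
| unimodal, $m=2$ | $\varepsilon^{7/2}$ | not determined |
| unimodal, $m=3$ | $\varepsilon^4\log(1/\varepsilon)$ | $7/15$ |
| unimodal, $m\ge4$ | $\varepsilon^4$ | $7/15$ |
| log-concave (true log-density with negative definite Hessian) | $\varepsilon^4$ | $7/15$ |

The first row is a benchmark, and the others are the main results. If the true density is symmetric, knowing this alters no row.

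We borrow several ideas. The local resolution of the moments is expressed through the inscribed ellipses of Sarantopoulos [20]; see also [2]. The constants come from Littmann's extremal functions [14], used in a local form of the Bohr–Hörmander inequality [9]. We also use Esseen's smoothing argument [7] and Brunn's theorem on sections of convex bodies.

Section 2 sets up the model, and Section 3 derives the asymptotics of the sharp bounds. Section 4 applies them to order quantities and regret, and Section 5 contains final remarks.

## 2. Problem formulation

Let $X$ be a random vector in $\mathbb R^m$. After a linear change of coordinates, the newsboy's demand is its first coordinate $T$. We write points as $x=(t,y)$ with $y\in\mathbb R^{m-1}$. Under a distribution $F$ of $X$, the order $q\in\mathbb R$ yields the expected profit
$$\Pi_F(q)=(p-s)E_F\min(T,q)-(c-s)q .$$

The true distribution $F_0$ has density $f$ and support $K$, and $\Omega=\{f>0\}$. One of the following is assumed.

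**(N)** The density $f$ is normal. We put $\varepsilon=2\pi/\sqrt{2n}$ and $\rho(x)=\sigma$, the standard deviation of $T$.

**(B)** The set $K$ is a convex body with interior $\Omega$, $f\in C^2(\mathbb R^m)\cap C^\infty(\Omega)$, and on $\Omega$
$$\nabla^2f[v,v]<0\quad\text{whenever } v\ne0 \text{ and } \partial_vf=0. \tag{1}$$
We put $\varepsilon=2\pi/n$ and
$$\rho(x)=\max\{v_1:\ u,v\in\mathbb R^m,\ x+u(1-\cos\vartheta)+v\sin\vartheta\in K\text{ for all }\vartheta\}.$$

Products of beta densities with parameters above 3 satisfy (B). The function $\rho$ is bounded and concave, and it is positive and continuous on $\Omega$. For $K=[a,b]$ it equals $\sqrt{(b-t)(t-a)}$.

Normal densities also satisfy (1). This condition excludes local minima along lines. Hence it implies that the sets $\{f\ge u\}$ are convex and that the mode $x^\circ=(t^\circ,y^\circ)$ is the only critical point in $\Omega$.

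Let $\mathcal F_n$ consist of all distributions on $K$ whose mixed moments of total order at most $n$ equal those of $F_0$. We use two subfamilies.

- Members of $\mathcal F_n^{\rm u}$ are unimodal in the sense of [1]: they have a density with convex upper level sets. The mode is not prescribed.
- Members of $\mathcal F_n^{\rm lc}$ have a log-concave density. *Whenever this family is used, $\nabla^2\log f$ is assumed negative definite on $\Omega$.*

If $f$ is symmetric about $x^\circ$, the *symmetric subfamily* of a family consists of its members that are symmetric about $x^\circ$.

For any of these families $\mathcal F$ and $k\in\{0,1\}$, define
$$\Delta_k^\pm(q)=\sup_{F\in\mathcal F}\ \pm\!\int(t-q)_+^k\,d(F-F_0),$$
where $t_+^0=1_{\{t\ge0\}}$. Since the mean is known, the worst-case and best-case profits are
$$\underline\Pi(q)=\Pi_{F_0}(q)-(p-s)\Delta_1^+(q),\qquad \overline\Pi(q)=\Pi_{F_0}(q)+(p-s)\Delta_1^-(q). \tag{2}$$
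Their maximizers $\underline q^*$ and $\overline q^*$ are the worst-case and best-case order quantities. The numbers $\Delta_0^\pm$ give the sharp bounds on the probability of selling out.

## 3. Theoretical background

Throughout this section $k\in\{0,1\}$, the hyperplane $t=q$ meets $\Omega$, $q\ne t^\circ$, and $q_n\to q$ is an arbitrary sequence. Unless $t$ is displayed, $\int\cdot\,dy$ is taken over the section of $\Omega$ at $t=q$. For $m=1$, integration in $y$ means evaluation.

Let $\hat x=(q,\hat y)$ maximize $f$ on this section. By (1), $\hat y$ is the only zero of $\nabla_yf$ there, the matrix $N=-\nabla_y^2f(\hat x)$ is positive definite, and $\gamma=|f_t(\hat x)|>0$.

All statements refer to large $n$. A quantity is *negligible*, written $O(\varepsilon^\infty)$, if it is $O(\varepsilon^J)$ for every $J$. Inequalities between derivatives are meant in the sense of distributions.

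First we show that near $x$ the moments determine the waves in $t$ that are longer than $\rho(x)\varepsilon$.

**Lemma 1.** *Let $\chi$ be smooth, with $\chi$ and all its derivatives $O((1+|x|)^J)$ for one fixed $J$. Then $\int\chi e^{i\xi\cdot x}d(F-F_0)$ is negligible, uniformly over $F\in\mathcal F_n$ and over $\xi$ in either of the following ranges:*

*(a) $|\xi|\le2\pi/(\rho_0\varepsilon)$, where $\rho_0$ depends only on $f$;*

*(b) $\xi=(\tau,0)$ with $|\tau|\le2\pi/(\bar\rho\varepsilon)$, provided that $\chi\in C_c^\infty(\Omega)$ and $\bar\rho>\max_{\operatorname{supp}\chi}\rho$.*

**Proof.** *Case (B).* We begin with (b). Fix a point of $\operatorname{supp}\chi$ and move it to the origin. The set $A=\{a:1+a\cdot x\ge0\text{ on }K\}$ is a compact convex neighborhood of $0$. The ellipse $u(1-\cos\vartheta)+v\sin\vartheta$ lies in $K$ exactly when $(a\cdot v)^2-2a\cdot u\le1$ for all $a\in A$.

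Let $\mathcal M$ be the compact convex set of covariance matrices of centered distributions on $A$. By the minimax theorem,
$$\min_u\max_{a\in A}\,[(a\cdot v)^2-2a\cdot u]=\max_{M\in\mathcal M}M[v,v].$$
Homogeneity and a second application of that theorem give
$$\rho(0)^2=\sup_v\Big(2v_1-\max_{M\in\mathcal M}M[v,v]\Big)=\min_{M\in\mathcal M}\sup_v\,(2v_1-M[v,v]).$$
The last supremum is convex in $M$ and equals $(M^{-1})_{11}$ for invertible $M$. As $\mathcal M$ contains invertible matrices, one of them satisfies $(M^{-1})_{11}<\bar\rho^2$. By Carathéodory's theorem, it is the covariance matrix of a centered distribution with finitely many atoms $a_\nu\in A$ and weights $\lambda_\nu$.

Put $\ell_\nu(x)=\lambda_\nu(1+a_\nu\cdot x)$ and $z_\nu=M^{-1}a_\nu$. Then
$$\ell_\nu\ge0\text{ on }K,\qquad\sum\ell_\nu=1,\qquad\sum\ell_\nu(x)z_\nu=x. \tag{3}$$
Moreover, $\sum\ell_\nu(x)(z_{\nu1}-t)^2<\bar\rho^2$ at the origin, and hence near it. By a partition of unity we may assume that this holds on $\operatorname{supp}\chi$.

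On the sphere $\sum\omega_\nu^2=1$ let $Z(\omega)=\sum\omega_\nu^2z_\nu$ and $\psi=\xi\cdot Z$. The spherical gradient satisfies $|\nabla Z_1|^2=4\sum\omega_\nu^2(z_{\nu1}-Z_1)^2$. Multiplying $\chi(Z)$ by a suitable smooth function of $|\nabla Z_1|^2$, we obtain a function $b$ such that:

- $b$ is even in each $\omega_\nu$;
- $b(\omega)=\chi(x)$ whenever $x\in K$ and $\omega_\nu^2=\ell_\nu(x)$ for all $\nu$;
- $|\nabla\psi|\le(2-\eta)n$ on $\operatorname{supp}b$, for some $\eta>0$.

For (a), let the $\ell_\nu$ in (3) be the barycentric coordinates of a simplex containing $K$. Then $b=\chi(Z)$ has the same three properties if $\rho_0$ is large.

Let $Y$ be a normalized spherical harmonic of degree $l>2n$. Its eigenvalue for $-\Delta$ is some $\lambda\ge l^2$. Apply $\Delta+\lambda$ to $be^{i\psi}/(\lambda-|\nabla\psi|^2)$ and integrate against $Y$. This gives $\int be^{i\psi}Y=l^{-1}\int b_1e^{i\psi}Y$, where $b_1$ is supported in $\operatorname{supp}b$ and each of its derivatives is uniformly bounded. By iteration the coefficient is $O(l^{-J})$ for every $J$.

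Dimensions and supremum norms of normalized harmonics grow polynomially. So $be^{i\psi}$ differs negligibly, in the supremum norm, from its projection on degrees at most $2n$. This projection is even in each variable, and is therefore a polynomial of degree at most $n$ in the $\omega_\nu^2$. Substituting $\omega_\nu^2=\ell_\nu(x)$ gives a polynomial of degree at most $n$ that is negligibly far from $\chi e^{i\xi\cdot x}$ on $K$.

*Case (N).* An affine change that only shifts and rescales $t$ makes $F_0$ standard. Both ranges then lie in $|\xi|\le(1-\eta)\sqrt{2n}$. First let $\chi=1$. By projection we may assume $m=1$.

Let $H_\nu$ be the orthonormal Hermite polynomials, $d=\lfloor n/2\rfloor$, and
$$\beta_\nu=e^{-\lambda^2/2}(i\lambda)^\nu/\sqrt{\nu!},\qquad Q_\lambda=\sum_{\nu<d}\beta_\nu H_\nu .$$
The three-term recurrence gives
$$\partial_\lambda Q_\lambda-itQ_\lambda=i\sqrt d\,(\beta_dH_{d-1}-\beta_{d-1}H_d).$$
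Both polynomials on the right have norm one in $L^2(F)$. The numbers $|\beta_\nu|^2$ are Poisson probabilities with mean $\lambda^2$, so the right side has exponentially small norm for $|\lambda|\le|\xi|/2$. Integrating $\partial_\lambda(e^{-i\lambda t}Q_\lambda)$ shows that $\|Q_{\xi/2}-e^{i\xi t/2}\|_{L^2(F)}$ is exponentially small. Thus $\int e^{i\xi t}dF$ is negligibly far from $\int Q_{\xi/2}^2\,dF$, which does not depend on $F$.

For general $\chi$, cut $\chi$ off smoothly at $|x|\asymp1/\varepsilon$. The known moments make the error negligible. The Fourier transform of the truncated function is $O(\varepsilon^{-C}(1+|\xi'|)^{-J})$ for every $J$, with $C$ fixed. The claim follows from the case $\chi=1$, with a smaller $\eta$, by superposition. ∎

Let $B_l$ be the Bernoulli polynomials, and put
$$\kappa_l^+=-\min_{[0,1]}\frac{B_{l+1}}{(l+1)!},\qquad\kappa_l^-=\max_{[0,1]}\frac{B_{l+1}}{(l+1)!}.$$
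Thus
$$\kappa_0^\pm=\tfrac12,\quad\kappa_1^+=\tfrac1{24},\quad\kappa_1^-=\tfrac1{12},\quad\kappa_2^\pm=\tfrac{\sqrt3}{216},\quad\kappa_3^+=\tfrac{8}{5760},\quad\kappa_3^-=\tfrac7{5760}.$$
Littmann [14, Theorem 1] (see also [3, Lemmas 3 and 4]) constructed real entire functions $M_l^\pm$ of exponential type $2\pi$ such that, on the real line,
$$e_l^\pm(t):=\pm\big(M_l^\pm(t)-t_+^l/l!\big)\ge0,\qquad \int e_l^\pm=\kappa_l^\pm,$$
and $e_l^\pm(t)=O(t^{-2})$ at infinity.

A *cutoff* is a smooth function $\chi:\mathbb R^m\to[0,1]$ such that $\chi$ or $1-\chi$ has compact support in $\Omega$. For a sequence $F_n\in\mathcal F_n$, let $D^\chi$ be the $t$-marginal of $\chi\cdot(F_n-F_0)$. To bound $\Delta_k^\pm$ from above, it suffices to treat an arbitrary sequence $F_n$ from the family.

**Lemma 2.** *Let $\chi$ be a cutoff and $h=\bar\rho\varepsilon$, where $\bar\rho=\rho_0$ or $\bar\rho$ is as in Lemma 1(b). Let $j\in\{0,1,2\}$ and $l=k+j$. Suppose that $(-1)^j(D^\chi)^{(j)}\ge-\Gamma$ on a fixed interval around $q$, where $\Gamma\ge0$ may depend on $n$. Then*
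$$\pm\int(t-q_n)_+^k\,dD^\chi\le\kappa_l^\pm\,\Gamma h^{l+1}+O(\varepsilon^\infty).$$
*If instead $(-1)^j(D^\chi)^{(j)}\le\Gamma$, this holds with $\kappa_l^\mp$. If $j=2$ and the hypothesis holds only for $D^\chi-D_0$, with $D_0$ bounded, then $O(\varepsilon^{k+1}\|D_0\|_\infty)$ is added to the bound.*

**Proof.** Let $\zeta$ be smooth, $[0,1]$-valued, supported in the interval, and equal to one near $q$. Put $E(t)=h^le_l^\pm((t-q_n)/h)$. Then
$$\pm\zeta E+\frac{(t-q_n)_+^l}{l!}=\zeta h^lM_l^\pm\Big(\frac{t-q_n}h\Big)+(1-\zeta)1_{\{t>q\}}\frac{(t-q_n)^l}{l!}.$$
By the Paley–Wiener theorem, $M_l^\pm(t)$ is a polynomial plus $t^{l+1}\int_{-2\pi}^{2\pi}G(\tau)e^{i\tau t}d\tau$ with $G\in L^2$. Hence $\chi$ times the $j$th derivative of the right side is a superposition of functions covered by Lemma 1. It involves finitely many amplitudes and has total weight $O(\varepsilon^{-C})$. Therefore
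$$\pm\int(t-q_n)_+^k\,dD^\chi=-\int(\zeta E)^{(j)}dD^\chi+O(\varepsilon^\infty)\le\Gamma\int E+O(\varepsilon^\infty).$$
This is the first claim. The second follows by replacing $D^\chi$ with $-D^\chi$.

For the third, take a Schwartz function $\varphi$ whose Fourier transform is one near $[-2\pi,2\pi]$. Then $e_l^\pm=e_l^\pm*\varphi\pm(t_+^l*\varphi-t_+^l)/l!$. Since convolution with $\varphi$ preserves polynomials, the first $l$ derivatives of $e_l^\pm$ are integrable. Thus $\|(\zeta E)''\|_1=O(\varepsilon^{k+1})$. ∎

The next lemma shows that shorter waves can be added without changing the moments. From now on $\zeta$ is a fixed smooth $[0,1]$-valued function that is supported in $[-1,1]$ and equals one near $0$.

**Lemma 3.** *Let $j\in\{0,1,2\}$, $l=k+j$ and $-\kappa_l^-<\Lambda<\kappa_l^+$. There is a real trigonometric polynomial $\Psi$ of period one and mean zero, with $(-1)^j\Psi^{(j)}\ge-1$, that has the following property. Consider a finite sum*
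$$g_n(t,y)=\zeta\Big(\frac{t-q_n}{\varepsilon^{2/3}}\Big)\sum_\alpha b_\alpha(y)\,h_\alpha^j\,\Psi\Big(\frac{t-q_n}{h_\alpha}\Big),\qquad h_\alpha=\rho_\alpha\varepsilon .$$
*Here $b_\alpha$ is supported in a fixed compact part of the section on which $\rho>\rho_\alpha>0$. It may depend on $n$, provided that its derivatives of each order $J\ge0$ are $O(\varepsilon^{-1-J/2})$. Then there is a function $R_n$ of negligible $C^2$ norm such that $\tilde f=f+g_n-fR_n$ has the same moments as $f$ up to order $n$, and*
$$\int(t-q_n)_+^k(\tilde f-f)\,dx=\Lambda\sum_\alpha h_\alpha^{l+1}\int b_\alpha\,dy+O(\varepsilon^\infty). \tag{4}$$
*In case (B), $R_n$ is supported in a fixed compact subset of $\Omega$.*

**Proof.** Define $\Psi$ by $(-1)^j\Psi^{(j)}=\Phi(\cdot-\vartheta)-1$, where $\Phi$ is a Fejér kernel of period one. For $|\tau|\asymp1/\varepsilon$, integration by parts gives
$$\int_0^\infty t^k\zeta(t/\varepsilon^{2/3})e^{i\tau t}dt=(-i\tau)^{-k-1}+O(\varepsilon^\infty).$$
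So $g_n$ contributes the right side of (4), with
$$\Lambda=\sum_{\nu\ne0}\hat\Phi(\nu)e^{-2\pi i\nu\vartheta}(-2\pi i\nu)^{-l-1}.$$
This is a Fejér mean of $-B_{l+1}/(l+1)!$ at $\vartheta$. A suitable choice of $\Phi$ and $\vartheta$ yields any value in $(-\kappa_l^-,\kappa_l^+)$.

It remains to construct $R_n$. By linearity and by taking real parts, it suffices to treat one term $a(x)e^{i\tau t}$ of $g_n$. Here $2\pi/h_\alpha\le|\tau|=O(1/\varepsilon)$, and the derivatives of $a$ of order $J$ are $O(\varepsilon^{-1-2J/3})$.

*Case (B).* By a partition of unity we may assume that $a$ is supported near a point $x_0$ with $\rho(x_0)>\rho_\alpha$. Shrinking an optimal ellipse towards $x_0$ gives an ellipse $e(\vartheta)$ in $\Omega$ with $e(0)=x_0$ and $e_1'(0)>\rho_\alpha$. Let $P\subset\Omega$ be a polytope containing a neighborhood of it. Near $x_0$ use the coordinates $x=e(\vartheta)+(0,y)$.

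A polynomial $Q$ of degree at most $n$ becomes $\sum_{|\nu|\le n}Q_\nu(y)e^{i\nu\vartheta}$ with $|Q_\nu|\le\max_P|Q|$. On the support of $a$, the phases $\tau e_1(\vartheta)+\nu\vartheta$ have derivative at least $\eta n$ in modulus, for some $\eta>0$. Each integration by parts in $\vartheta$ therefore gains a factor $n^{-1/3}$, and
$$\Big|\int Qae^{i\tau t}dx\Big|\le O(\varepsilon^\infty)\max_P|Q|.$$

Let $W\in C^2$ be the product of the cubes of the non-negative affine functions defining $P$, extended by zero outside $P$. Markov's inequality $\max_P|\nabla Q|\le Cn^2\max_P|Q|$ [24] shows that $|Q|\ge\frac12\max_P|Q|$ on a ball in $P$ of radius $\asymp n^{-2}$. Hence $\max_P|Q|\le Cn^C\|Q\|_{L^2(W)}$. The functional above is thus represented in $L^2(W)$ by a polynomial $Q^*$ of degree at most $n$ and negligible norm. By the same two inequalities, $R_n=WQ^*/f$ is negligible in $C^2$.

*Case (N).* Standardize $F_0$, so that $\tau^2\ge2n(1+3\eta)$ for some $\eta>0$. The space $\{Qf:\deg Q\le n\}$ is spanned by the Hermite functions of degree at most $n$. Let $R_n$ be the orthogonal projection of $ae^{i\tau t}/f$ on this space in $L^2(dx)$. Then $ae^{i\tau t}-fR_n$ annihilates all such $Q$.

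A normalized Hermite function $Y$ of degree at most $n$ is an eigenfunction of the Fourier transform, and the recurrence gives $\|t^JY\|_2^2\le(2n+2J)^J$. Taking $J=\lfloor\eta n\rfloor$ shows that $\hat Y$ has exponentially small norm on $\xi_1^2\ge2n(1+2\eta)$. The transform of $ae^{i\tau t}/f$ has negligible norm on the complement. So all coefficients of $R_n$ are negligible. Their number and the $C^2$ norms of the functions $Y$ grow only polynomially. ∎

**Remark 1.** Changing the sign of $\Psi$ gives $(-1)^j\Psi^{(j)}\le1$ with any $\Lambda\in(-\kappa_l^+,\kappa_l^-)$.

Outside $\operatorname{supp}g_n$ we have $\tilde f=f(1-R_n)$. There $\tilde f$ inherits positivity and (1), and also negative definiteness of the Hessian of the logarithm when $f$ has it. This follows from compactness in case (B), and from constancy of $\nabla^2\log f$ in case (N). So shape conditions need checking only on $\operatorname{supp}g_n$.

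If $f$ is symmetric, we also add to $\tilde f$ the reflection of $g_n-fR_n$ about $x^\circ$. As $q\ne t^\circ$, the reflection of $g_n$ is supported away from $t=q$, where $(t-q_n)_+^k$ is a polynomial. Hence (4) is unchanged. Every lower bound below therefore holds for the symmetric subfamily too.

**Theorem 1.** *For $\mathcal F_n$, and for its symmetric subfamily when $f$ is symmetric,*
$$\Delta_k^\pm(q_n)\sim\kappa_k^\pm\,\varepsilon^{k+1}\int\rho^{k+1}f\,dy .$$

**Proof.** Since $F_n\ge0$, Lemma 2 applies with $j=0$ and $\Gamma=\int\chi f\,dy+\eta$, for any $\eta>0$. Take cutoffs with $\chi_0+\sum_\alpha\chi_\alpha=1$, where the $\chi_\alpha$ are supported in small balls in $\Omega$ and $\chi_0$ vanishes near a large compact part of the section. Use $\bar\rho=\rho_0$ for $\chi_0$, and $\bar\rho$ slightly above the local maximum of $\rho$ for $\chi_\alpha$. Sum the estimates and let $n\to\infty$. Then let $\eta\to0$, refine the partition, and let the compact part exhaust the section. This gives the upper bound.

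For the lower bound, use Lemma 3 with $j=0$, $b_\alpha=(1-\eta)(\chi_\alpha f)(q,\cdot)$, $\rho_\alpha$ slightly below the local minimum of $\rho$, and $\Lambda$ close to $\pm\kappa_k^\pm$. Then $\tilde f\ge0$ because $\Psi\ge-1$. The same passage to the limit in (4) completes the proof. ∎

Next we impose shape constraints. Let $F_n\in\mathcal F_n^{\rm u}$ have density $f_n$, and put $K_{n,u}=\{f_n\ge u\}$ and $K_u=\{f\ge u\}$. Note that $\mathcal F_n^{\rm lc}\subset\mathcal F_n^{\rm u}$.

**Lemma 4.** *For each $u<\max f$, $\min(f_n,u)\to\min(f,u)$ uniformly. In particular, $f_n\to f$ uniformly on a slab around $t=q$. Moreover, $f_n-f=O(\varepsilon)$ uniformly near $\hat x$.*

**Proof.** The moments determine $F_0$, so $F_n\to F_0$ weakly. Let $0<u'<u<\max f$.

If $f(x)>u$, place small balls in $\{f>u\}$ at the vertices of a small simplex around $x$. Each ball eventually meets $K_{n,u}$. By convexity, $K_{n,u}$ contains a fixed neighborhood of $x$. It thus eventually contains any given compact subset of $\{f>u\}$, in particular a ball $B$ around $x^\circ$.

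Suppose that $K_{n,u}\not\subset K_{u'}$ infinitely often. Along a subsequence there are points $x_n\in K_{n,u}$ with $f(x_n)=u'$ and $x_n\to x$. The convex hulls of $B$ and $x_n$ then contain a fixed ball near $x$ on which $f<(u+u')/2$ and $f_n\ge u$. This contradicts weak convergence. Applying both inclusions to a fine grid of levels proves the first claim. The second follows because $q\ne t^\circ$.

For $x$ near $\hat x$ and $v$ near $x^\circ-\hat x$ we now have $f_n(x+v)>f_n(x)$. Hence $f_n(x+\lambda v)\ge f_n(x)$ for $0\le\lambda\le1$. Let $G=\chi(f_n-f)$, where $\chi$ is a cutoff with small support that equals one near $\hat x$. Then $G(x+v)\ge G(x)-C|v|$ for all $x$ and all small $v$ in a fixed open cone.

Take an even probability density $\varphi$ with sufficiently small spectrum, and let $\varphi_\varepsilon$ be its rescaling to width $\varepsilon$. By Lemma 1(a), $G*\varphi_\varepsilon$ is uniformly negligible. Choose a centered ball of $\varphi$-mass $3/4$, and a vector $v_0$ that translates it into the cone.

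Let $S=\sup|G|$, and pick $x$ with $\pm G(x)\ge S-\varepsilon$. Evaluating the convolution at $x\pm\varepsilon v_0$ gives $\frac34(S-C\varepsilon)-\frac14S\le O(\varepsilon^\infty)$. Thus $S=O(\varepsilon)$. ∎

The room that the shape constraints leave for bending $f$ in the variable $t$ is measured by
$$w_{\rm lc}=\min_{v_1=1}\big(-f\,\nabla^2\log f[v,v]\big),\qquad w_{\rm u}=\min_{v_1=1,\ \partial_vf=0}\big(-\nabla^2f[v,v]\big).$$
The first function is smooth and positive on the section. For $m\ge2$, so is the second away from $\hat y$.

We have $w_{\rm lc}\le|f_{tt}|+f_t^2/f$. The right side is integrable over the section; in case (B) this follows from $f_t^2\le2f\sup|f_{tt}|$. Similarly,
$$w_{\rm u}\le|\nabla^2f|\,(1+f_t^2/|\nabla_yf|^2).$$
Fix a small $\delta>0$. Where $f$ is small, convexity of the level sets gives $\nabla f(x)\cdot(\hat x\pm(\delta,0)-x)\ge0$, so that $\delta|f_t|\le|\nabla_yf|\,|y-\hat y|$. Hence $w_{\rm u}$ is integrable away from $\hat y$. Near $\hat y$ it is $O(|y-\hat y|^{-2})$, which is integrable when $m\ge4$.

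Let $A_{n,u}(t)$ and $A_u(t)$ be the volumes of the sections of $K_{n,u}$ and $K_u$ at $t$. For $m\ge2$, Brunn's theorem [22] states that $\psi=A_{n,u}^{1/(m-1)}$ is concave on the projection of $K_{n,u}$. In the interior of that projection, therefore,
$$A_{n,u}''\le(m-1)(m-2)\,\psi^{m-3}\psi'^2. \tag{5}$$

To separate levels, take a smooth $\theta:[0,\infty)\to[0,1]$, let $\Theta(u)=\int_0^u\theta$, and put
$$D^{\chi,\theta}(t)=\int\big[\chi\,(\Theta(f_n)-\Theta(f))\big](t,y)\,dy=\int_0^\infty\theta(u)\int\big[\chi\,(1_{K_{n,u}}-1_{K_u})\big](t,y)\,dy\,du .$$
Thus $D^{\chi,1}=D^\chi$.

**Lemma 5.** *Let $\chi$ be a cutoff, and assume one of the following:*

*(a) $F_n\in\mathcal F_n^{\rm lc}$ and $w=w_{\rm lc}$;*

*(b) $F_n\in\mathcal F_n^{\rm u}$, $m\ge2$, $w=w_{\rm u}$, and $\chi$ vanishes near $\hat x$.*

*Suppose that $\chi\in C_c^\infty(\Omega)$ or $\theta\equiv1$. Then, for each $\eta>0$, $(D^{\chi,\theta})''\le\int\chi w\,dy+\eta$ on a fixed interval around $q$.*

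**Proof.** We start with a general calculation. Let concave functions $\phi_n(t,z)$ converge uniformly to a smooth $\phi$ on an open convex set. Their supergradients then converge locally uniformly. Let $\Xi(t,z,\lambda)$ be smooth, non-decreasing in $\lambda$, and supported over a compact part of that set. Let $v$ be a constant vector with $v_1=1$.

The chain rule writes $\partial_v^2[\Xi(t,z,\phi)]$ as $\Xi_\lambda\partial_v^2\phi$ plus a continuous function of $(t,z,\phi,\nabla\phi)$. For $\phi_n$ the first term is non-positive and may be dropped, as mollification shows. Integration over $z$ turns $\partial_v$ into $d/dt$. Hence, uniformly in $t$,
$$\frac{d^2}{dt^2}\int[\Xi(t,z,\phi_n)-\Xi(t,z,\phi)]\,dz\le\int\Xi_\lambda(t,z,\phi)\,(-\partial_v^2\phi)\,dz+o(1). \tag{6}$$

*Compactly supported $\chi$.* By a partition of unity, it suffices to treat $\chi$ supported close to a point $x_0$ of the section, and to obtain the bound $\int\chi(w+\eta)\,dy$ up to an arbitrarily small error.

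In case (a), apply (6) with $\phi_n=\log f_n$, $\Xi=\chi\,\Theta(e^\lambda)$, and the vector $v$ that attains $w_{\rm lc}(x_0)$. The right side is at most $\int[\chi f\,(-\partial_v^2\log f)](t,y)\,dy+o(1)$. Continuity gives the bound.

In case (b), rotate the coordinates so that $y=(z,\lambda)$ and $f_\lambda(x_0)<0$. Take a small box around $x_0$, narrow in $(t,z)$, on whose bottom $f>f(x_0)$ and on whose top $f<f(x_0)$. For $u$ near $f(x_0)$, the sets $K_{n,u}$ and $K_u$ are bounded in this box by the graphs of concave functions $\phi_{n,u}(t,z)$ and $\phi_u(t,z)$. By Lemma 4, $\phi_{n,u}\to\phi_u$ uniformly, also in $u$. If $\operatorname{supp}\chi$ is small enough, other levels contribute nothing.

Apply (6) to each level with $\Xi=\int_{-\infty}^\lambda\chi$. The vector $\bar v=(v,\partial_v\phi_u)$ is tangent to the level surface of $f$, and $-\partial_v^2\phi_u=-\nabla^2f[\bar v,\bar v]/|f_\lambda|$. Integrating over the levels and substituting $du=|f_\lambda|\,d\lambda$, we get
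$$(D^{\chi,\theta})''\le\int\big[\chi\,(-\nabla^2f[\bar v,\bar v])\big](t,y)\,dy+o(1).$$
Choose $v$ so that $\bar v(x_0)$ attains $w_{\rm u}(x_0)$. Continuity again gives the bound.

*Low levels.* Let $u_0$ be small. For $u\le u_0$, the projection of $K_{n,u}$ contains $[q-2\delta,q+2\delta]$. For $|t-q|\le\delta$, concavity gives $|\psi'|\le\psi/\delta$, and $\psi\ge\psi(t)/2$ within distance $\delta/2$ of $t$. By (5), both $A_{n,u}$ and $A_{n,u}''$ are then at most $C\operatorname{vol}K_{n,u}$. For $m=1$ this is trivial. By Fatou's lemma,
$$\int_0^{u_0}\operatorname{vol}K_{n,u}\,du=1-\int(f_n-u_0)_+\,dx\le\int\min(f,u_0)\,dx+o(1), \tag{7}$$
and the last integral tends to zero with $u_0$.

Let $\theta_0=1$ on $[0,u_0/2]$, $\theta_0=0$ on $[u_0,\infty)$, and $|\theta_0'|\le3/u_0$. The second derivative of $\int\Theta_0(f(t,y))\,dy$ is continuous. At $q$ its modulus is at most
$$\int_{\{f\le u_0\}}(|f_{tt}|+3f_t^2/f)\,dy,$$
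which also tends to zero with $u_0$. Thus $(D^{1,\theta_0})''\le\eta/2$ near $q$ when $u_0$ is small.

Finally, let $1-\chi$ have compact support, and take $u_0$ so small that $f>2u_0$ on that support. Let $\chi'$ be a compactly supported cutoff that equals one on $K_{u_0/4}$. By Lemma 4, $D^\chi=D^{1,\theta_0}+D^{\chi\chi',1-\theta_0}$ near $q$. Both terms have been estimated. ∎

**Theorem 2.** *Let $\nabla^2\log f$ be negative definite on $\Omega$. For $\mathcal F_n^{\rm lc}$, and for its symmetric subfamily when $f$ is symmetric,*
$$\Delta_k^\pm(q_n)\sim\kappa_{k+2}^\mp\,\varepsilon^{k+3}\int\rho^{k+3}w_{\rm lc}\,dy .$$

**Proof.** The upper bound follows from Lemma 5 and Lemma 2 with $j=2$, using the partition of unity from the proof of Theorem 1.

For the lower bound, use Lemma 3 and Remark 1 with $j=2$, $\Psi''\le1$ and $b_\alpha=(1-\eta)(\chi_\alpha w_{\rm lc})(q,\cdot)$. Then $g_n\to0$ in $C^1$, and on its support
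$$\nabla^2g_n[v,v]\le(1-\eta)\,w_{\rm lc}(q,y)\,v_1^2+o(1)|v|^2. \tag{8}$$
By definition, $w_{\rm lc}v_1^2\le-f\,\nabla^2\log f[v,v]$. Hence, on $\operatorname{supp}g_n$ and for $v\ne0$,
$$\tilde f\,\nabla^2\log\tilde f[v,v]\le\eta f\,\nabla^2\log f[v,v]+o(1)|v|^2<0 .$$
So $\tilde f$ is a log-concave density, and (4) gives the lower bound. ∎

**Theorem 3.** *For $\mathcal F_n^{\rm u}$, and for its symmetric subfamily when $f$ is symmetric, the following hold.*

*(i) If $m=1$ and $q>t^\circ$, then $\Delta_k^\pm(q_n)\sim\kappa_{k+1}^\pm\,\gamma\,(\rho(q)\varepsilon)^{k+2}$. For $q<t^\circ$ the constant is $\kappa_{k+1}^\mp$.*

*(ii) If $m=2$, then $\Delta_k^\pm(q_n)\asymp\varepsilon^{k+5/2}$.*

*(iii) If $m=3$, then*
$$\Delta_k^\pm(q_n)\sim\kappa_{k+2}^\mp\,\frac{\pi\gamma^2}{\sqrt{\det N}}\,(\rho(\hat x)\varepsilon)^{k+3}\log\frac1\varepsilon .$$

*(iv) If $m\ge4$, then*
$$\Delta_k^\pm(q_n)\sim\kappa_{k+2}^\mp\,\varepsilon^{k+3}\int\rho^{k+3}w_{\rm u}\,dy .$$

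**Proof.** Reflecting $t$ preserves $\Delta_1^\pm$ and interchanges $\Delta_0^+$ and $\Delta_0^-$. As $\kappa_2^+=\kappa_2^-$, we may assume that $q>t^\circ$. Then $f_t(\hat x)=-\gamma$.

*The case $m=1$.* By Lemma 4, $f_n$ is non-increasing near $q$. For a cutoff $\chi$ with small support that equals one near $q$, we thus have $-(D^\chi)'\ge-\gamma-\eta$ and $D^{1-\chi}=0$ near $q$. Lemma 2 with $j=1$ gives the upper bound. Conversely, Lemma 3 with $j=1$ and $b=(1-\eta)\gamma$ gives $\tilde f'\le-\eta\gamma+o(1)$ on $\operatorname{supp}g_n$. So $\tilde f$ satisfies (1), and (4) gives the lower bound.

*Upper bounds for $m\ge2$.* Choose the partition of unity so that one member $\chi$, with small support, equals one near $\hat x$. Lemma 5 covers the other members.

Let $\hat u=f(\hat x)$, let $\beta>0$ be small, and let $\theta$ vanish below $\hat u-2\beta$ and equal one above $\hat u-\beta$. By Lemma 4, near $q$ we have
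$$D^\chi=D^{\chi',1-\theta}+D^{1,\theta},$$
where $\chi'\le\chi$ is a cutoff that vanishes near $\hat x$. Lemma 5 covers the first term. The second is $\int\theta(u)(A_{n,u}-A_u)\,du$, and for $|t-q|\le\beta$ it involves only levels $u=\hat u+O(\beta)$.

The function $\bar f(t)=\max_yf(t,y)$ is smooth near $q$, with $\bar f'(q)=-\gamma$. Let $\tau=\bar f^{-1}(u)-t$ be the signed distance from the section to the tip of $K_u$. The Morse lemma with parameters gives $A_u(t)=a(u,t)\,\tau_+^{(m-1)/2}$, with $a$ smooth and
$$a_0:=a(\hat u,q)=V_{m-1}(2\gamma)^{(m-1)/2}/\sqrt{\det N},$$
where $V_{m-1}$ is the volume of the unit ball in $\mathbb R^{m-1}$.

By Lemma 4, $A_{u+C\varepsilon}\le A_{n,u}\le A_{u-C\varepsilon}$. For $\varepsilon/(2\beta)\le\tau=O(\beta)$, the concave function $\psi$ in (5) therefore equals $a_0^{1/(m-1)}\tau^{1/2}(1+O(\beta))$. Difference quotients with step $\tau\sqrt\beta$ then give
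$$|\psi'|=\tfrac12a_0^{1/(m-1)}\tau^{-1/2}\big(1+O(\sqrt\beta)\big)\qquad\text{for }\tau\ge\varepsilon/\beta .$$
Direct differentiation gives $A_u''=\big(\frac{(m-1)(m-3)}4+O(\beta)\big)a_0\tau^{(m-5)/2}$. Subtracting this from (5), we obtain
$$(A_{n,u}-A_u)''\le\tfrac{m-1}4\,a_0\big(1+O(\sqrt\beta)\big)\tau^{(m-5)/2}\qquad\text{for }\tau\ge\varepsilon/\beta .$$

Let $\lambda$ be a smooth $[0,1]$-valued function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Split $D^{1,\theta}=D_1+D_0$ by inserting the factors $\lambda(\beta\tau/\varepsilon)$ and $1-\lambda(\beta\tau/\varepsilon)$ in the integral over $u$.

For fixed $t$, only a set of levels of measure $O(\varepsilon)$ contributes to $D_0$. Hence $D_0=O(\varepsilon^{(m+1)/2})$. The terms of $D_1''$ in which $\lambda$ is differentiated involve the same levels, and their integrands are $O(\varepsilon^{(m-5)/2})$. Since $|du/d\tau|=\gamma+O(\beta)$,
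$$D_1''\le\tfrac{m-1}4\,a_0\gamma\big(1+O(\sqrt\beta)\big)\int_\varepsilon^{C\beta}\tau^{(m-5)/2}d\tau+O_\beta(\varepsilon^{(m-3)/2}). \tag{9}$$
In Lemma 2, the term $D_0$ has the same effect as adding $O_\beta(\varepsilon^{(m-3)/2})$ to $\Gamma$. The right side of (9) is

- $O_\beta(\varepsilon^{-1/2})$ for $m=2$;
- $\pi\gamma^2(\det N)^{-1/2}(1+O(\sqrt\beta))\log(1/\varepsilon)+O_\beta(1)$ for $m=3$;
- $O(\beta^{(m-3)/2})+o(1)$ for $m\ge4$.

All contributions to $\Gamma$ from Lemma 5 are bounded in $n$. Apply Lemma 2 with $j=2$, let $n\to\infty$ and then $\beta\to0$, and refine the partition as before. This gives the upper bounds in (ii)–(iv).

*Lower bound for $m\ge4$.* Repeat the construction of Theorem 2 with $w_{\rm u}$, keeping only the cutoffs $\chi_\alpha$ that vanish near $\hat x$. Then (8) holds with $w_{\rm u}$. On the section, every unit vector $v$ with $\partial_vf=0$ satisfies
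$$\nabla^2f[v,v]+(1-\eta)w_{\rm u}v_1^2\le\eta\,\nabla^2f[v,v]<0 .$$
By compactness and the convergence $g_n\to0$ in $C^1$, the density $\tilde f$ satisfies (1). Now use (4) and exhaust the section with $\hat y$ removed.

*Lower bounds for $m=2,3$.* Let $\hat y_n$ maximize $f(q_n,\cdot)$, and put $z=y-\hat y_n$. Fix $\eta$, and fix $\Psi$ for $j=2$ with $\Psi''\le1$. In Lemma 3 take a single term with
$$b(y)=\frac{(1-\eta)\gamma^2}{N[z,z]}\ \lambda\Big(\frac{\beta|z|}{\sqrt\varepsilon}\Big)\Big(1-\lambda\Big(\frac{|z|}\beta\Big)\Big).$$
On $\operatorname{supp}g_n$ we have $\sqrt\varepsilon/\beta\le|z|\le2\beta$ and $|t-q_n|\le\varepsilon^{2/3}=o(|z|)$. The derivatives of $b$ of order $J$ are $O(|z|^{-2-J})$. So, for large $n$ and with constants independent of $\beta$,
$$\tilde f_t=-\gamma+O(\beta),\qquad\nabla_y\tilde f=-Nz+O(\beta|z|),\qquad\nabla_y^2\tilde f=-N+O(\beta),$$
$$\nabla_y\tilde f_t=O(\beta/|z|),\qquad\tilde f_{tt}\le(1-\eta)\gamma^2/N[z,z]+O(\beta/|z|^2).$$

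Let $v=(v_1,v')\ne0$ satisfy $\partial_v\tilde f=0$. Then $v'\ne0$ and $v_1=-N[z,v']/\gamma+O(\beta|z||v'|)$. Therefore
$$\nabla^2\tilde f[v,v]\le(1-\eta)\frac{N[z,v']^2}{N[z,z]}-N[v',v']+O(\beta)|v'|^2 .$$
By the Cauchy–Schwarz inequality this is negative for small $\beta$. Hence $\tilde f$ satisfies (1).

For $m=2$ we have $\int b\,dy\asymp\varepsilon^{-1/2}$, and (4) proves (ii). For $m=3$ we have $\int b\,dy\sim(1-\eta)\pi\gamma^2(\det N)^{-1/2}\log(1/\varepsilon)$. Small $\beta$ allows $\rho_\alpha$ to be arbitrarily close to $\rho(\hat x)$, so (4) proves (iii). ∎

## 4. Worst-case and best-case order quantities

Let $f_T$ be the true density of $T$, and let $q^*$ be the true optimal order. For a family $\mathcal F$, let $q^-$ and $q^+$ be the infimum and supremum of the orders that are optimal for some member. The minimax regret is
$$\mathcal R=\inf_q\,\sup_{F\in\mathcal F}\,\big[\max\Pi_F-\Pi_F(q)\big].$$

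**Theorem 4.** *Let $q^*\ne t^\circ$, let $\mathcal F$ be any family in Theorems 1–3, and write $\Delta_k^\pm=\Delta_k^\pm(q^*)$. Then*
$$\pm(q^\pm-q^*)\sim\Delta_0^\pm/f_T(q^*),$$
*and both $\underline q^*$ and $\overline q^*$ equal $q^*+O(\Delta_0^++\Delta_0^-)$. Moreover,*
$$\Pi_{F_0}(q^*)-\underline\Pi(\underline q^*)\sim(p-s)\Delta_1^+,\qquad\overline\Pi(\overline q^*)-\Pi_{F_0}(q^*)\sim(p-s)\Delta_1^- .$$
*For the unimodal and log-concave families,*
$$\mathcal R\sim(p-s)\frac{(\Delta_0^++\Delta_0^-)^2}{8f_T(q^*)} .$$
*For the unimodal families with $m=2$, each $\sim$ is to be read as $\asymp$.*

**Proof.** Since $q_n$ was arbitrary, Theorems 1–3 hold uniformly for $|q-q^*|\le\sqrt\varepsilon$. At $q=q^*+\lambda\Delta_0^+/f_T(q^*)$, with $\lambda>0$ fixed, they give
$$\sup_FF(T\ge q)=1-r+(1-\lambda+o(1))\Delta_0^+ .$$
The left derivative of the concave function $\Pi_F$ is $(p-s)[F(T\ge q)-(1-r)]$. If $\lambda<1$, some member therefore has all its optimal orders at or above $q$. If $\lambda>1$, all $\Pi_F$ decrease beyond $q$ with slopes bounded away from zero, and so do $\underline\Pi$ and $\overline\Pi$. The left side of $q^*$ is treated in the same way. This proves the claims on the orders.

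By (2) and optimality,
$$(p-s)\Delta_1^+(\underline q^*)\le\Pi_{F_0}(q^*)-\underline\Pi(\underline q^*)\le(p-s)\Delta_1^+(q^*),$$
$$(p-s)\Delta_1^-(q^*)\le\overline\Pi(\overline q^*)-\Pi_{F_0}(q^*)\le(p-s)\Delta_1^-(\overline q^*).$$
The claims on the profits follow.

For the unimodal and log-concave families, the densities of $T$ converge to $f_T$ uniformly near $q^*$, and uniformly over the family. Indeed, Lemma 4 controls the levels above $u_0$. The bound $A_{n,u}\le C\operatorname{vol}K_{n,u}$ and (7) control the remaining levels.

Hence, if $q_F$ is optimal for $F$, the regret of any $q\in[q^-,q^+]$ equals $\frac12(p-s)(f_T(q^*)+o(1))(q-q_F)^2$. Orders outside this interval are dominated. The largest value of $(q-q_F)^2$ is minimized at the midpoint, which gives $\mathcal R$.

For unimodality with $m=2$, the same arguments apply with $\lambda$ sufficiently small or large. ∎

**Example 1.** Let $m=1$ and $K=[\mu-d,\mu+d]$, the support used in [11]. Assume (B), let $q\ne t^\circ$ be an interior point, and put $h=2\pi\sqrt{d^2-(q-\mu)^2}/n$. The worst-case gap $\Delta_1^+(q)$ is asymptotic to
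$$\tfrac1{24}f(q)h^2,\qquad\tfrac{\sqrt3}{216}|f'(q)|h^3,\qquad\tfrac7{5760}f(q)\,|(\log f)''(q)|\,h^4$$
for $\mathcal F_n$, $\mathcal F_n^{\rm u}$ and $\mathcal F_n^{\rm lc}$, respectively. If $q^*\ne t^\circ$, the optimal order is determined with precision of order $n^{-1}$, $n^{-2}$ and $n^{-3}$. In the last two cases the minimax regret has order $n^{-4}$ and $n^{-6}$.

**Example 2.** In case (N), let $z=(q-t^\circ)/\sigma\ne0$ and let $\phi$ be the standard normal density. In standard coordinates, $w_{\rm lc}=f$ and $w_{\rm u}=f\cdot(1+z^2/|y|^2)$. Without shape information, $\Delta_1^+\sim\pi^2\sigma\phi(z)/(12n)$. Under log-concavity, for every $m$,
$$\Delta_1^+\sim\frac{7\pi^4}{1440}\,\frac{\sigma\phi(z)}{n^2}.$$
Under unimodality, this expression is multiplied by $\frac14z^2\log n$ if $m=3$, and by $1+z^2/(m-3)$ if $m\ge4$. The last factor tends to one as $m$ grows, so unimodality of many demands is asymptotically worth almost as much as log-concavity.

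## 5. Final remarks

The three shape assumptions restrict the short waves that the moments leave free in different ways. Symmetry only duplicates a wave. Unimodality on the line bounds its slope, and log-concavity bounds its curvature. In higher dimensions, convex level sets also bound curvature, except where they touch the hyperplane $t=q$. The singularity $|y-\hat y|^{-2}$ at that point, cut off at distance $\sqrt\varepsilon$, produces the exceptional rates for $m=2$ and $m=3$.

Some questions remain open. For unimodality with $m=2$ we have determined the order of the gaps but not their constants. We have excluded $q=t^\circ$, where symmetry can matter: for $r=1/2$ it identifies the optimal order exactly. Finally, our results are asymptotic in $n$ for a fixed density satisfying (N) or (B). Explicit error terms, and unbounded demands other than normal ones, are natural subjects for future research.
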